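# Bose–Einstein Condensation in Optimal Mean Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal mean-matched sampling and polynomial-kernel matching choose a matched sample by minimizing imbalance in an integer program. We determine how the solution behaves when the balanced features are continuous and of fixed dimension, and the treated, control and matched sample sizes are proportional. With replacement, the optimum can give a constant fraction of the weight to a bounded number of controls. The estimator is then inconsistent even though the outcome model is correct and the imbalance is exponentially small. For controls uniform on a ball of dimension $d\ge2$, we find the exact mean shift at which this begins. It is of order $1/d$, so in high enough dimension it occurs with propensity scores arbitrarily close to $1/2$. We also find the exact threshold for the quadratic kernel with centered isotropic normal covariates and $d\ge3$. For normal covariates with a common covariance and any nonzero mean shift, mean matching with replacement estimates a linear model only at rate $(\log n)^{-1/2}$. Without replacement, given enough controls and a correct model, the estimator is root-$n$ consistent.

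## 1 Introduction

Kallus [12] casts matching as minimizing the worst-case error over the unit ball of a function space. Linear functions give optimal mean-matched sampling, and polynomials give polynomial-kernel matching. In either case one may optimize over subsets or multisubsets of the controls. His consistency theorem shows, for suitable sets of weights, that the error due to imbalance vanishes. It gives no rate, and the residual error is handled by the additional condition $\|W\|_2\to0$ on the weights.

We ask how far this can be strengthened for the integer programs. The imbalance turns out to be exponentially small, with an explicit exponent. The condition on the weights, however, cannot be dropped. It fails beyond a sharp threshold, in examples with excellent overlap.

The reason is combinatorial. Exponentially many multisubsets are nearly balanced, and the fine digits of the data decide which one is best. The winner therefore resembles a uniform draw from the balanced multisubsets. Uniformly drawn multisubsets obey Bose–Einstein statistics, under which a few sites can hold a positive fraction of the particles. We prove that the optimizer inherits this behavior.

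Existing consistency theory concerns other programs. Kallus [13] adds a variance penalty, and Wang and Zubizarreta [17] maximize a matching ratio subject to balance on a growing basis. Sävje [15] proves inconsistency of pair matching *without* replacement, caused by a shortage of controls. Our failure is caused by allowing replacement.

Exponentially small optima are familiar from random number partitioning and subset sum [2, 8, 14, 16]. The closest result is that of Borgs, Chayes, Mertens and Pittel [3], who treat subsets of scalar integers with prescribed cardinality. They obtain the entropy used below as a lower bound on the optimum, and an upper bound with a smaller exponent. Approximating lattice points by independent geometric variables follows Barvinok and Hartigan [1]. Condensation is classical for the Gibbs measure of an ideal Bose gas [6], and a related transition occurs in uniformly random contingency tables [7]. Our contribution is to establish it for the solution of a matching program and to derive the consequences for estimation. Proofs are deferred to the supplement.

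**Set Up.** We condition on the treatment indicators. There are $n$ controls with covariates $X_1,\dots,X_n$ iid from $P_0$ and, independently, $n_1$ treated subjects with covariates iid from $P_1$. The matched sample has size $m$, and
$$m/n\to\rho\in(0,\infty),\qquad n_1/n\to\lambda\in(0,\infty).$$

Control potential outcomes are $Y_i(0)=f_0(X_i)+\epsilon_i$. Given the covariates and any randomization used in matching, the $\epsilon_i$ are independent and centered. They have variances $\sigma^2(X_i)\ge\sigma_0^2>0$ and uniformly bounded fourth moments.

Fix a feature map $\phi:\mathcal X\to\mathbb R^D$. Write $Z=\phi(X)$, $\tilde Z=(1,Z)$ and $\mu_t=\mathbb E_tZ$, and let $\bar Z$ be the treated sample mean. A vector $N$ of multiplicities is *feasible* if $\sum_iN_i=m$, where $N_i\in\{0,1,2,\dots\}$ with replacement and $N_i\in\{0,1\}$ without. Put $W=N/m$ and $S(N)=\sum_iN_iZ_i$. The worst-case error of [12] for the kernel $\phi(x)\cdot\phi(x')$ is
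$$\mathfrak E(N)=|S(N)/m-\bar Z|,\qquad \mathfrak E_{\min}=\min_{N\text{ feasible}}\mathfrak E(N).$$

The estimator $\hat\tau_W$ is the treated mean outcome minus $\sum_iW_iY_i$. Its target, SATT, is the sample average effect on the treated. As in [12, Thm. 1], $\hat\tau_W-\mathrm{SATT}=F_W+E_W$, where $F_W$ is the treated mean minus the $W$-weighted control mean of $f_0(X)$, and $E_W$ is the same contrast of $\epsilon$. We call $f_0$ *well specified* if it is an affine function of $\phi$. We write whp for "with probability tending to one."

The following assumption is in force throughout.

**Assumption 1.** (i) $P_1\ll P_0$. (ii) Under each $P_t$, $Z$ has a finite third moment and its characteristic function $\chi_t$ lies in $L^k(\mathbb R^D)$ for some integer $k$. (iii) When matching without replacement, $\rho\,dP_1/dP_0<1$ almost surely.

Part (ii) excludes discrete covariates. It holds for linear and polynomial kernels whenever the covariate density is at most a constant times a normal density (Lemma A7). Part (iii) says that there are enough controls.

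**Definition 1.** A matching rule that does not use outcomes is *near-optimal* if either

- (a) $\mathfrak E(N)\le n^\kappa\mathfrak E_{\min}$ whp, for some fixed $\kappa$; or
- (b) $N$ is uniform among the feasible vectors with $\mathfrak E(N)\le\max(\delta_n,\mathfrak E_{\min})$, for a deterministic tolerance $\delta_n\le1/m$.

Case (a) includes the exact optimum. It also includes the optimum for an estimated Mahalanobis metric, or for a polynomial kernel on standardized covariates, since these change $\mathfrak E$ by a bounded factor. Case (b) shows that our conclusions describe almost all well-balanced samples.

## 2 The Optimal Matched Sample

**The Entropy Program.** Define
$$\begin{aligned}
\text{with replacement:}\quad&\Lambda(u)=-\log(1-e^{-u}),& g(u)&=1/(e^u-1),\\
\text{without replacement:}\quad&\Lambda(u)=\log(1+e^{-u}),& g(u)&=1/(e^u+1).
\end{aligned}$$
In the first line, $\Lambda(u)=\infty$ for $u\le0$. Then $p(j\mid u)=e^{-ju-\Lambda(u)}$ is a geometric or Bernoulli law with mean $g(u)=-\Lambda'(u)$. Let
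$$H_n=\min_{\theta\in\mathbb R^{D+1}}\Big\{\sum_{i=1}^n\Lambda(\theta\cdot\tilde Z_i)+m\,\theta\cdot(1,\bar Z)\Big\},\qquad G(\theta)=\mathbb E_0\Lambda(\theta\cdot\tilde Z)+\rho\,\mathbb E_1[\theta\cdot\tilde Z].$$
By duality, $H_n$ is the largest entropy of independent multiplicities that have total $m$ and perfect balance in expectation. The population objective $G$ has a unique minimizer $\theta^*$. Set
$$u^*(x)=\theta^*\cdot(1,\phi(x)),\qquad r=g(u^*)/\rho,\qquad \alpha=1-\mathbb E_0r(X).$$
We have $\alpha\in[0,1)$, and $\alpha=0$ without replacement (Lemma A1). The number $\alpha$ is the share of the weight that the density $r$ fails to account for.

**The Optimal Imbalance.** The convex program gives the value of the integer program up to a polynomial factor.

**Theorem 1.** *With or without replacement, $H_n/n\to G(\theta^*)>0$ in probability, and*
$$\log\mathfrak E_{\min}=-H_n/D+O_P(\log n).$$

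The precision matters. Moving a constant fraction of the weight among controls with nearly equal values of $u^*$ changes the entropy by only $o(n)$. The exponential rate alone therefore cannot reveal how many controls carry that weight.

### 2.1 Consistency

**Theorem 2.** *For a near-optimal rule, every $j$ and every bounded measurable $f$,*
$$\frac1n\sum_{i=1}^nf(X_i)\,\mathbb I[N_i=j]\to\mathbb E_0[f(X)\,p(j\mid u^*(X))]\quad\text{in probability.}$$
*If $\alpha=0$, then $\max_iW_i\to0$ in probability. In that case $\hat\tau_W-\mathrm{SATT}$ converges in probability to $0$ for well-specified $f_0$, and to $\mathbb E_1f_0-\mathbb E_0[rf_0]$ for bounded $f_0$.*

The program thus has an implicit model $r$ for the density ratio $dP_1/dP_0$, although it was never asked to fit one.

**Theorem 3.** *Consider a near-optimal rule. Suppose that it matches without replacement, or that $Z$ is bounded and $u^*$ is bounded away from zero. Then $\sqrt n\,E_W\Rightarrow\mathcal N(0,V)$, where*
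$$V=\frac{\mathbb E_1\sigma^2}{\lambda}+\begin{cases}\mathbb E_0[\sigma^2r/\rho]&\text{without replacement,}\\ \mathbb E_0[\sigma^2(2r^2+r/\rho)]&\text{with replacement.}\end{cases}$$
*For well-specified $f_0$, $\sqrt n(\hat\tau_W-\mathrm{SATT})$ has the same limit.*

The smooth weights $r(X_i)/n$ would contribute $\mathbb E_0[\sigma^2r^2]$. Matching with replacement more than doubles this, however large $\rho$ is.

### 2.2 Condensation

When $\alpha>0$, the missing weight goes to controls at which $u^*$ is nearly zero. To count them we need a regularity condition, which we verify in the examples.

**Assumption 2.** There are $q>1$ and $t_0,C>0$ such that, for all $\theta$ near $\theta^*$, the map $t\mapsto P_0(\theta\cdot\tilde Z\le t)^{1/q}$ is $C$-Lipschitz on $[0,t_0]$.

**Theorem 4.** *Consider a near-optimal rule with replacement. Suppose that $\alpha>0$ and Assumption 2 holds. There is a constant $K$ such that the $K$ largest weights sum to $\alpha+o_P(1)$ and the next largest is $o_P(1)$. For every $f_0$, well specified or not, there is $c>0$ with*
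$$\liminf_n\mathbb P(|\hat\tau_W-\mathrm{SATT}|\ge c)>0.$$

## 3 Examples

Throughout this section the rule is near-optimal and matches with replacement.

**Mean Matching on a Ball.** Let $P_0$ be uniform on the unit ball of $\mathbb R^d$, $d\ge2$, and let $\phi(x)=x$. Let $T$ be one coordinate of a draw from $P_0$. Define $\beta_c>0$ and $\mu_c$ by
$$\mathbb E\,g(\beta_c(1-T))=\rho,\qquad\mu_c=\rho^{-1}\,\mathbb E[T\,g(\beta_c(1-T))].$$

**Theorem 5.** *Let $P_1$ have a bounded density on the ball and let $f_0$ be affine. The estimator is*

- *root-$n$ consistent and asymptotically normal if $|\mu_1|<\mu_c$;*
- *consistent if $|\mu_1|=\mu_c$;*
- *inconsistent if $|\mu_1|>\mu_c$, in which case the conclusions of Theorem 4 hold.*

*With $L=1+\log(1+1/\rho)$ and $d+1>L$, we have $1/d\le\mu_c\le L/(d+1-L)$.*

For instance, take $\rho=\lambda=1$ and $dP_1/dP_0=1+\gamma\operatorname{sign}(x_1)$ with $0<\gamma<1$. Every propensity score is within $\gamma/2$ of $1/2$. By Hölder's inequality,
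$$|\mu_1|=\gamma\,\mathbb E|T|\ge\gamma(\mathbb ET^2)^{3/2}(\mathbb ET^4)^{-1/2}\ge\gamma/\sqrt{3(d+2)}.$$
The estimator is therefore inconsistent in every dimension $d\ge C/\gamma^2$, for an absolute constant $C$. On the same data, subset matching with $\rho=1/2$ is root-$n$ consistent by Theorem 3.

**The Quadratic Kernel.** Condensation also occurs away from the edge of the data. Let $d\ge3$, and now define $\beta_c$ and $s_c\in(0,1)$ by
$$\sum_{j\ge1}(1+2j\beta_c)^{-d/2}=\rho,\qquad s_c^2=\rho^{-1}\sum_{j\ge1}(1+2j\beta_c)^{-d/2-1}.$$

**Theorem 6.** *Let $P_0=\mathcal N(0,I_d)$ and $P_1=\mathcal N(0,s^2I_d)$ with $d\ge3$. Use the quadratic kernel and let $f_0$ be quadratic. The estimator is consistent if and only if $s\ge s_c$. For $s<s_c$, the conclusions of Theorem 4 hold.*

Below the threshold, $dP_1/dP_0$ is bounded and $u^*$ vanishes only at the common mode of the two distributions.

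**A Normal Location Shift.** In this classical model, any nonzero shift causes a weaker form of condensation.

**Theorem 7.** *Let $\phi(x)=x$, $P_0=\mathcal N(0,I_d)$ and $P_1=\mathcal N(\mu_1,I_d)$, with $d\ge1$ and $\mu_1\ne0$. For some constant $K$, the $K$ largest weights sum to*
$$\frac{|\mu_1|+o_P(1)}{\sqrt{2\log n}},$$
*and whp all other weights are $O(n^{-3/4})$. For affine $f_0$, the error is $O_P((\log n)^{-1/2})$ and exceeds $c(\log n)^{-1/2}$ with probability bounded away from zero. For bounded $f_0$, it converges in probability to $\mathbb E_1f_0-\mathbb E_0f_0$, the bias of not matching at all.*

A general common covariance reduces to this case by a linear change of variables.

**The Fictitious Study of [12].** Kallus observed that mean matching with replacement did worse than no matching in his simulation. His design is symmetric, so $\mu_0=\mu_1$ and $r\equiv1$. By Theorem 2 the asymptotic bias equals that of no matching. By Theorem 3 the variance from control residuals is larger by the factor $2+1/\rho$. This agrees with his observation.

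## 4 Conclusion

For finitely many continuous features, optimal integer matching attains exponentially small imbalance. With replacement, this does not ensure consistency, because the optimizer behaves like a typical balanced multisubset and such multisubsets can condense. Forbidding replacement removes the problem when there are enough controls. Our results do not cover universal kernels, growing feature dimension, or heuristics that stop at a solution outside Definition 1.

# Supplementary Material

## Proofs

Constants $c,C>0$ may change from line to line. We take the controls from one infinite iid sequence. Assumption 1(ii) and Fourier inversion imply three facts.

- Hyperplanes have probability zero under the laws of $Z$, since a sum of $k$ copies has a density.
- For every $t_1>0$, $\sup_{|t|>t_1}|\chi_0(t)|<1$.
- For nonzero integers $b_i$, the density of $\sum_{i=1}^kb_iZ_i$ is bounded by a constant that does not depend on the $b_i$. This follows from Hölder's inequality.

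### Preliminaries

**Lemma A1.** *$G$ has a unique minimizer, and $G(\theta^*)>0$. Almost surely, whenever $n'/n\to1$ and $\tilde v_n/n\to\rho(1,\mu_1)$, the function*
$$\theta\mapsto\sum_{i\le n'}\Lambda(\theta\cdot\tilde Z_i)+\theta\cdot\tilde v_n$$
*has a unique minimizer $\theta_n$ for large $n$. Moreover $\theta_n\to\theta^*$, the minimum divided by $n$ tends to $G(\theta^*)$, and $\sum_{i\le n'}g(\theta_n\cdot\tilde Z_i)\tilde Z_i=\tilde v_n$.*

*We have $\alpha\in[0,1)$, and $\alpha=0$ without replacement. With replacement, the following hold.*

*(i) $\mathbb E_0[u^*g(u^*)]=\rho\,\mathbb E_1u^*$. If $u^*$ is bounded away from zero, then $\alpha=0$.*

*(ii) Suppose $\theta\neq0$ and $u=\theta\cdot\tilde Z\ge0$ almost surely. Suppose also that $\theta\cdot(1,z_0)=0$ for some $z_0$ in the support of $Z$, and that*
$$\mathbb E_0[g(u)\tilde Z]+\rho a(1,z_0)=\rho(1,\mu_1)$$
*for some $a\ge0$. Then $\theta=\theta^*$ and $\alpha=a$.*

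*Proof.* With replacement, let
$$\Lambda_M(u)=\sup_{0\le w\le M}\{(1+w)\log(1+w)-w\log w-wu\}.$$
This function is Lipschitz, is at least $Mu_-$, and increases to $\Lambda$ as $M\to\infty$. Without replacement, take $\Lambda_M=\Lambda$ and $M=1$.

Let $\theta\ne0$ and $u=\theta\cdot\tilde Z$, so that $u\neq0$ almost surely. With replacement, $M\mathbb E_0u_-+\rho\mathbb E_1u>0$ for large $M$, because $\mathbb E_0u_-=0$ forces $\mathbb E_1u>0$. Without replacement, this quantity equals $\mathbb E_0[(1-w)u_-+wu_+]>0$, where $w=\rho\,dP_1/dP_0$. Compactness of the sphere gives $G(\theta)\ge c|\theta|$. Also, $G$ is lower semicontinuous, finite at $(1,0)$, strictly convex on its domain, and positive at $0$. The first claim follows.

Let $G_n$ be the sample objective divided by $n$. By the strong law, $G_n(\theta)\ge c|\theta|/2$ for large $n$, and $G_n(\theta^*)\to G(\theta^*)$. For each $M$, the version of $G_n$ using $\Lambda_M$ converges locally uniformly to the corresponding version $G_M$ of $G$. Hence the minimizers are bounded, and along a subsequence converging to $\theta$,
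$$G_M(\theta)\le\liminf G_n(\theta_n)\le G(\theta^*).$$
Letting $M\to\infty$ gives $\theta=\theta^*$ and convergence of the minima. The domain of $G_n$ is open, so its gradient vanishes at $\theta_n$.

In particular, $n^{-1}\sum g(\theta_n\cdot\tilde Z_i)\to\rho$. Without replacement, $g$ is Lipschitz, so $\alpha=0$. With replacement, truncate $g(u)$ to $g(\max(u,t))$ and let $t\downarrow0$ to get $\alpha\ge0$.

For (i), differentiate $G$ along the ray through $\theta^*$, and then in the intercept. For (ii), any $\theta'$ with $G(\theta')<\infty$ has $\theta'\cdot(1,z_0)\ge0$. Convexity of $\Lambda$ then gives $G(\theta')-G(\theta)\ge\rho a\,\theta'\cdot(1,z_0)\ge0$. $\square$

**Lemma A2.** *Let $P_n$ be the empirical law of the control features.*

*(i) Whp, every half-space $A$ satisfies $P_n(A)\le2P_0(A)+C\log n/n$ and $P_0(A)\le2P_n(A)+C\log n/n$.*

*(ii) For each $\delta>0$ there is $K$ such that, whp, every slab of probability at most $n^{-1-\delta}$ contains at most $K$ controls.*

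*Proof.* Part (i) is the Vapnik–Chervonenkis relative deviation inequality [4, Thm. 5.1].

For (ii), extend the sample to $M=\lceil n^{1+\delta/2}\rceil$ points. If a violating slab exists, then with probability at least $1/2$ it contains none of the new points. Slabs cut out at most $M^C$ subsets of the pooled sample [11]. By exchangeability, a given subset of more than $K$ points lies among the first $n$ with probability at most $(n/M)^K$. The failure probability is thus at most $2M^Cn^{-\delta K/2}$, which vanishes for large $K$. $\square$

**Lemma A3.** *Let $\xi_1,\dots,\xi_\ell\in\mathbb R^\nu$ be independent and centered, with $\sum\mathbb E|\xi_i|^3\le B\ell$ and $\sum\operatorname{Cov}\xi_i\succeq b\ell I$. Put $t_1=3b/(8B)$. Let $\psi(x)=\int e^{it\cdot x}w(t)\,dt$ be real, where $w$ is bounded, vanishes for $|t|>t_1$, and is continuous and positive at $0$. For every $K$ there are $c>0$ and $\ell_0$, depending only on $b,B,K,w$, such that*
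$$\mathbb E\,\psi\Big(x+\sum\xi_i\Big)\ge c\,\ell^{-\nu/2}\qquad\text{for }|x|\le K\sqrt\ell,\ \ell\ge\ell_0.$$

*Proof.* Symmetrization gives
$$|\mathbb Ee^{it\cdot\xi_i}|^2\le\exp\big(-t^T\operatorname{Cov}(\xi_i)t+\tfrac43|t|^3\mathbb E|\xi_i|^3\big).$$
For $|t|\le t_1$, the characteristic function of the sum therefore has modulus at most $e^{-b\ell|t|^2/4}$.

Consider any sequence of instances with $\ell\to\infty$. Pass to a subsequence along which $x/\sqrt\ell$ and $\ell^{-1}\sum\operatorname{Cov}\xi_i$ converge, and substitute $t=s/\sqrt\ell$. By Lyapunov's theorem and dominated convergence, $\ell^{\nu/2}\mathbb E\psi(x+\sum\xi_i)$ tends to $(2\pi)^\nu w(0)$ times a value of a nondegenerate normal density. This limit is positive, which proves the uniform bound. $\square$

**Lemma A4.** *In the setting of Lemma A1, let $Q$ be the law of independent $N_i\sim p(\cdot\mid u_i)$, where $u_i=\theta_n\cdot\tilde Z_i$. There are constants $C_0,C$ such that, almost surely, for large $n$,*
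$$Q\Big(\Big|\sum N_i\tilde Z_i-\tilde v_n\Big|\le C_0\Big)\ge n^{-C}.$$

*Proof.* The vector $\tilde v_n$ is the $Q$-mean of the sum. Take a nonzero real Schwartz function $f$ whose Fourier transform is supported in a sufficiently small ball. Put $\psi(x)=(C_0^2-|x|^2)f(x)^2$, with $C_0$ so large that $\int\psi>0$. Since $\psi\le C\,\mathbb I[|x|\le C_0]$, Lemma A3 gives lower bounds for the probability of a ball of radius $C_0$.

Let $J$ be the set of units with $|Z_i|\le B$ and, with replacement, also $u^*(X_i)\ge1/B$. For a large constant $B$, we have $\sum_J\tilde Z_i\tilde Z_i^T\succeq cnI$. On $J$, the $N_i$ have variances bounded below and third moments bounded above. Without replacement, Lemma A3 now applies to the whole sum and finishes the proof.

With replacement, put $A=\sum_{i\notin J}(N_i-g(u_i))\tilde Z_i$. It suffices to show
$$Q(|A|\le C\sqrt n)\ge n^{-C},\tag{1}$$
since we can then condition on $A$ and apply Lemma A3 to $J$.

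Represent $N_i$ as the integer part of an exponential variable of rate $u_i$. Its fractional part $U_i$ is independent of $N_i$. Let $F=\sum_{i\notin J}(U_i-\mathbb EU_i)\tilde Z_i$. Then $F$ is independent of $A$, and $A+F$ is centered and log-concave. Choose $R=C\sqrt n$ with $\mathbb E|F|^2\le R^2/4$.

The function $\pi(x)=Q(|A+F-x|\le R)$ is proportional to a log-concave density with barycenter $0$ [10]. A log-concave density on $\mathbb R^\nu$ is everywhere at most $e^\nu$ times its value at the barycenter [9]. Hence $\sup\pi\le e^{D+1}\pi(0)$. Also $\mathbb E|A+F|\le n^3$, so a covering argument gives $\sup\pi\ge n^{-C}$.

Next,
$$\sup_xQ(|A-x|\le R)\le2\sup_xQ(|A+F-x|\le2R)\le C\pi(0).$$
Conditioning on $F$ and using Chebyshev's inequality yields
$$\pi(0)\le Q(|A|\le(K+1)R)+CK^{-2}\pi(0).$$
A large constant $K$ gives (1). $\square$

### The optimal imbalance

Put $y=m\bar Z$. It is independent of the controls, and its density is bounded uniformly in $n$. Let $\hat v$ be the point of $\mathbb Z^D$ nearest to $y$. Whp, $\hat v$ belongs to
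$$\mathcal V=\{v\in\mathbb Z^D:|v-m\mu_1|\le n^{2/3}\},$$
and $|\mathcal V|\le n^D$ for large $n$.

For $v\in\mathcal V$, let $\theta_v,H_v,Q_v$ be the minimizer, minimum and product law above, for all $n$ controls and $\tilde v_n=(m,v)$. They depend only on the controls. Since Lemmas A1 and A4 hold along every sequence, they hold uniformly in $v$. The minimizers are bounded, so $H_{\hat v}=H_n+O(1)$ whp. For feasible $N$ with $|S(N)-v|\le C$,
$$Q_v(N)=\exp\{-H_v-\theta_v\cdot(0,S(N)-v)\}\asymp e^{-H_v}.\tag{2}$$

**Lemma A5.** *There are radii $\omega_v$, determined by the controls, with*
$$\log\omega_{\hat v}\le-H_{\hat v}/D+O_P(\log n)$$
*and the following property. Let $\mathcal U_v$ be the set of points within $\sqrt D+1$ of $v$ that are farther than $\omega_v$ from every feasible $S(N)$. Then $\sum_{v\in\mathcal V}\operatorname{vol}(\mathcal U_v)\to0$ in probability.*

*Proof.* Let $\ell=\lceil A_0\log n\rceil$, with $A_0$ chosen below. Hold the last $4\ell$ controls in reserve, as $2\ell$ pairs. For the remaining *main* controls and the vector $(m-\ell,v-\ell\mu_0)$, define $\theta'_v,H'_v,Q'_v$ as before. Put $\omega_v=e^{-H'_v/D}\le1$.

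*Step 1: the main controls cover a set of volume $n^{-C}$.* By Lemma A4, there is an integer $j=j_v$ with $|j-\ell|\le C_0$ for which
$$\mathcal M_v=\Big\{N\text{ on the main controls}:\ \sum N_i=m-j,\ |S(N)-v+\ell\mu_0|\le C_0\Big\}$$
has $Q'_v$-probability at least $n^{-C}$. As in (2),
$$n^{-C}e^{H'_v}\le|\mathcal M_v|\le Ce^{H'_v}.$$

For deterministic $\theta$, put $Q_\theta(N)=\prod p(N_i\mid\theta\cdot\tilde Z_i)$ and
$$\Gamma(\theta,\omega)=\sum Q_\theta(N)Q_\theta(N')\,\mathbb I[|S(N)-S(N')|\le\omega].$$
The sum runs over pairs with entries at most $m$ that differ in at least $k$ coordinates. To bound its expectation, choose $k$ differing coordinates and the values of $N,N'$ there. This can be done in at most $n^k(m+1)^{2k}$ ways. Bound the factors $p$ at those coordinates by one and integrate over their $k$ features. The indicator then has probability at most $C\omega^D$, and the remaining factors sum to at most one. Thus $\mathbb E\Gamma(\theta,\omega)\le n^C\omega^D$.

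By Markov's inequality and a union bound, whp $\Gamma(\theta,\omega)\le n^C\omega^D$ for all $\theta$ in an $n^{-4}$-net of a fixed ball around $\theta^*$, and all $\omega=e^{-i}$ with integer $-2\le i\le n^2$.

Rounding $\theta'_v$ to the net changes $\log Q'_v(N)$ by $o(1)$ on $\mathcal M_v$. Indeed, $\max|Z_i|\le n$ and $\sum g(\theta'_v\cdot\tilde Z_i)\le m$. With replacement, the latter also gives $\theta'_v\cdot\tilde Z_i\ge1/(m+1)$.

It follows that the number of pairs in $\mathcal M_v^2$ whose sums are within $2\omega_v$ is at most
$$|\mathcal M_v|\,(n(m+1))^k+n^Ce^{2H'_v}\omega_v^D\le n^Ce^{H'_v}.$$
The first term counts pairs that differ in fewer than $k$ coordinates.

Let $A_v$ be the union of the balls of radius $\omega_v$ around $S(N)$, $N\in\mathcal M_v$. The sum of the indicators of these balls has integral at least $n^{-C}$, and its square has integral at most $n^C$. By Cauchy–Schwarz, whp, for all $v$,
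$$n^{-C_1}\le\operatorname{vol}(A_v)\le C.$$
The exponent $C_1$ does not depend on $A_0$.

*Step 2: the reserve fills the gaps.* Using fresh variables to enlarge a covered set is in the spirit of [14]. Choose one member uniformly from each of the first $j$ reserve pairs. The sum of their features is
$$T=M_j+\sum_{a\le j}\pm\Delta_a,$$
where $M_j$ is the sum of the midpoints and the $\Delta_a$ are the half-differences. Let $\Phi(x)$ be the probability, over the signs, that $x-T\in A_v$. Adding the chosen controls to an element of $\mathcal M_v$ gives a feasible vector, so $\Phi=0$ on $\mathcal U_v$.

With probability $1-O(K^{-2})-o(1)$, the following hold for all $|j-\ell|\le C_0$: we have $|M_j-\ell\mu_0|\le K\sqrt\ell$, and the signed $\Delta_a$ satisfy the hypotheses of Lemma A3 with fixed $b,B$.

Let $\Phi_0$ be the projection of $\Phi$ onto frequencies $|t|\le t_1$. Apply Lemma A3 with $w=(2\pi)^{-D}\mathbb I[|t|\le t_1]$ and integrate over $A_v$. On the event just described,
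$$\Phi_0(x)\ge c_K\,\ell^{-D/2}n^{-C_1}\qquad\text{for }|x-v|\le\sqrt D+1.$$

The reserve is independent of $A_v$ and $j$, and $\mathbb E\cos^2(t\cdot\Delta_a)=(1+|\chi_0(t)|^2)/2$. By Plancherel's theorem,
$$\mathbb E\big[\|\Phi-\Phi_0\|_2^2\mid\text{main controls}\big]\le\operatorname{vol}(A_v)\,\zeta^{\,j},\qquad\zeta=\sup_{|t|>t_1}\frac{1+|\chi_0(t)|^2}{2}<1.$$
The expectation of $\operatorname{vol}(\mathcal U_v)$, restricted to the good events, is therefore at most $C_K\ell^Dn^{2C_1}\zeta^{\ell-C_0}$. Choose $A_0$, independently of $K$, to make this $O(n^{-D-1})$. Sum over $v$, and then let $K\to\infty$.

*Step 3: the reserve costs little entropy.* Substituting $\theta'=\theta'_{\hat v}$ in the full objective gives
$$H_{\hat v}\le H'_{\hat v}+C\ell+\sum_{\text{reserve}}\Lambda(\theta'\cdot\tilde Z_i).$$
The reserve is independent of $\theta'$. Without replacement, $\Lambda(u)\le1+|u|$, so the last sum is $O_P(\ell)$.

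With replacement, $\Lambda=\log(1+g)$. On the main controls, the values of $\Lambda$ are therefore at most $b_n=\log(1+m)$ and sum to at most $m$. The sets $\{z:\Lambda(\theta'\cdot(1,z))>s\}$ are half-spaces. Lemma A2(i) gives $P_0(\Lambda>b_n)\le C\log n/n$ and, after integrating over $s$, $\mathbb E_0\min(\Lambda,b_n)\le C$. The last sum is again $O_P(\ell)$. $\square$

We also need a first-moment bound. Let $B_v$ be sets of feasible vectors and $R_v\le1$ be radii, all determined by the controls. Let $Y(R)$ count the $N\in B_{\hat v}$ with $|S(N)-y|\le R$. By (2) and the bounded density of $y$,
$$\mathbb E\big[\mathbb I[\hat v=v]\,Y(R_v)\mid\text{controls}\big]\le CR_v^D\,e^{H_v}\,Q_v(B_v).\tag{3}$$

*Proof of Theorem 1.* Lemma A1 gives the limit of $H_n/n$. By Lemma A5 and the bounded density of $y$, whp $y\notin\mathcal U_{\hat v}$. Hence $m\mathfrak E_{\min}\le\omega_{\hat v}$.

For the lower bound, apply (3) with $B_v$ the set of all feasible vectors and $R_v=n^{-2}e^{-H_v/D}$. Summing over $v$ shows that whp $m\mathfrak E_{\min}>R_{\hat v}$. $\square$

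The next lemma transfers properties of independent multiplicities to the optimizer.

**Lemma A6.** *Let $B_v$ be determined by the controls, and suppose that whp $\max_vQ_v(B_v)\le e^{-\log^3n}$. Then a near-optimal rule has $N\notin B_{\hat v}$ whp.*

*Proof.* Put $R_v=\exp(-H_v/D+\log^2n)$. Summing (3) over $v$ shows that whp $Y(R_{\hat v})=0$. In case (a) of Definition 1, whp $|S(N)-y|\le n^\kappa\omega_{\hat v}\le R_{\hat v}$, and we are done.

In case (b), put $R=m\delta_n\le1$. If $R\le R_{\hat v}$, the same argument applies. Otherwise, whp $\omega_{\hat v}\le R/2$. By Fubini's theorem, the conditional expectation of the fraction of the ball $B(y,R/2)$ that lies in $\mathcal U_{\hat v}$ is at most $C\sum_v\operatorname{vol}(\mathcal U_v)$. So whp half of that ball is covered by balls of radius $\omega_{\hat v}$ around feasible sums within $R$ of $y$. The number of vectors meeting the tolerance is then at least
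$$\tfrac12\big(R/(2\omega_{\hat v})\big)^D\ge R^D\exp(H_{\hat v}-\log^2n)\quad\text{whp.}$$
By (3) and Markov's inequality, whp $Y(R)\le R^D\exp(H_{\hat v}-\frac12\log^3n)$. The ratio of the two counts tends to zero. $\square$

### Consistency and condensation

Below, $u_i=\theta_v\cdot\tilde Z_i$, and all estimates are uniform in $v\in\mathcal V$. By Theorem 1, a near-optimal rule has $\mathfrak E(N)\le1/m$ whp. Hence $F_W=O_P(1/n)$ for well-specified $f_0$.

*Proof of Theorem 2.* The function $p(j\mid\cdot)$ is Lipschitz on $\mathbb R$ and $\theta_v\to\theta^*$. The $Q_v$-mean of the displayed average therefore converges to the stated limit. By Hoeffding's inequality, a deviation of $n^{-1/4}$ from that mean has $Q_v$-probability at most $2e^{-c\sqrt n}$. Lemma A6 gives the first claim.

Multiplying by $j$ and summing over $j\le J$ shows that
$$\sum_iW_i\,\mathbb I[N_i>J]\to\alpha_J\ \text{ in probability},\qquad\text{where }\alpha_J\downarrow\alpha\text{ as }J\to\infty.\tag{4}$$
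If $\alpha=0$, it follows that $\max W_i\to0$ and that $\sum W_if(X_i)\to\mathbb E_0[rf]$ for bounded $f$. The conditional variance of $E_W$ is at most $C(1/n_1+\max W_i)$, which tends to zero. $\square$

*Proof of Theorem 3.* With replacement, the hypotheses give $\min_iu_i\ge c$. In both cases, therefore,
$$Q_v(\max N_i>\log^4n)\le ne^{-c\log^4n}.$$
The second moment of $p(\cdot\mid u)$ is $g+2g^2$ with replacement and $g$ without. Hoeffding's inequality for the truncated variables, together with Lemma A6, shows that $n\sum W_i^2\sigma^2(X_i)$ converges in probability to the second term of $V$. It also gives $\max W_i\le\log^4n/m$ whp. Apply Lyapunov's theorem conditionally on the covariates and weights. $\square$

We will use one more consequence of the moment assumptions. Conditionally on covariates and weights,
$$\mathbb E(F_W+E_W)^4\le C\{\mathbb E(F_W+E_W)^2\}^2,\qquad\mathbb E(F_W+E_W)^2\ge\sigma_0^2\|W\|_2^2,$$
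where $\|W\|_2$ is the norm of the control weights. The Paley–Zygmund inequality gives
$$\mathbb P\big(|\hat\tau_W-\mathrm{SATT}|\ge\sigma_0\|W\|_2/2\ \big|\ \text{covariates, weights}\big)\ge c.\tag{5}$$

*Proof of Theorem 4.* Put $\delta=(1-1/q)/2$, $\eta=n^{-1+\delta}$ and $\mathcal L_v=\{i:u_i\le\eta\}$. Let $\Psi(t)=P_0(\theta_v\cdot\tilde Z\le t)$.

No control has $u_i\le0$, so Lemma A2(i) gives $\Psi(0)\le C\log n/n$. By Assumption 2, for $t\le t_0$,
$$\Psi(t)\le C(t^q+\log n/n),\qquad\Psi(\eta)-\Psi(0)\le C\eta\,(\log n/n)^{1-1/q}\le n^{-1-\delta/2}.$$
Lemma A2(ii) now gives $|\mathcal L_v|\le K$ whp, for all $v$.

By Lemma A2(i), at most $C(nt^q+\log n)$ controls have $u_i\le t$. Use $g(u)\le1/u$ and sum over dyadic intervals. For small fixed $t$,
$$\frac1n\sum_{\eta<u_i\le t}g(u_i)\le Ct^{q-1}+\frac{C\log n}{n\eta}=Ct^{q-1}+o(1).$$
The controls with $u_i>t$ contribute at most
$$\frac1n\sum_ig(\max(u_i,t))\le\mathbb E_0g(u^*)+o(1).$$
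Letting $t\downarrow0$ gives
$$\frac1n\sum_{i\notin\mathcal L_v}g(u_i)\le\rho(1-\alpha)+o(1).\tag{6}$$

Fix $\gamma\in(0,1/2)$ and put $s=\gamma\eta$. Since $|g'/g|=1+g\le1+1/u$, for $u_i>\eta$ we have
$$\log\mathbb E_{Q_v}e^{sN_i}=\Lambda(u_i-s)-\Lambda(u_i)\le s\,g(u_i-s)\le s\,e^{3\gamma}g(u_i).$$
Chernoff's bound yields
$$Q_v\Big(\sum_{i\notin\mathcal L_v}N_i\ge e^{3\gamma}\sum_{i\notin\mathcal L_v}g(u_i)+\gamma n\Big)\le e^{-\gamma^2n^\delta}.$$
Since $\gamma$ is arbitrary, Lemma A6 and (6) show that $\mathcal L_{\hat v}$ carries weight at least $\alpha-o_P(1)$.

By (4), any fixed number of controls carry weight at most $\alpha+o_P(1)$. Applying this with $K$ and $K+1$ controls proves the claims about the weights. Finally, $\|W\|_2^2\ge\alpha^2/K-o_P(1)$, so (5) gives inconsistency. $\square$

### The examples

**Lemma A7.** *Let $\phi$ list the nonconstant monomials up to a fixed degree. If the density of $X$ is at most a constant times a normal density, then Assumption 1(ii) holds.*

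*Proof.* All moments are finite. We may take the dominating normal to have independent coordinates. The partial derivatives of $\phi$ at different points span $\mathbb R^D$, since no nontrivial combination of the monomials is constant. Hence the map $\Xi=\sum_{j=1}^D\phi(x_j)$ has a $D\times D$ Jacobian minor $J$ that is a nonzero polynomial.

A nonzero polynomial in normal variables satisfies $\mathbb P(|J|\le s)\le Cs^\gamma$ for some $\gamma>0$ [5]. Fix the coordinates not used in the minor. The area formula and Bézout's bound on nondegenerate solutions give
$$\mathbb P(\Xi\in A,\ |J|>s)\le C\operatorname{vol}(A)/s.$$
Optimizing over $s$ gives $\mathbb P(\Xi\in A)\le C\operatorname{vol}(A)^{\gamma/(1+\gamma)}$. Thus $\Xi$ has a density in $L^{1+c}$ for some $c\in(0,1]$. By the Hausdorff–Young inequality, its characteristic function $\chi^D$ has an integrable power. $\square$

*Proof of Theorem 5.* The density of $T$ is proportional to $(1-t^2)^{(d-1)/2}$. For $d\ge2$, both $\mathbb Eg(\beta(1-T))$ and
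$$I(\beta)=\mathbb E[(1-T)g(\beta(1-T))]$$
are finite and decrease continuously from $\infty$ to $0$ in $\beta$. Note that $I(\beta_c)=\rho(1-\mu_c)$.

Suppose $u^*$ is not bounded away from zero. Then $u^*=\beta(1-e\cdot x)$ for a unit vector $e$. By rotation invariance of $P_0$ and minimality of $\theta^*$, we have $e\cdot\mu_1=|\mu_1|$. Lemma A1(i) gives $I(\beta)=\rho(1-|\mu_1|)$, and $\alpha\ge0$ gives $\beta\ge\beta_c$. Hence $|\mu_1|\ge\mu_c$, with equality exactly when $\alpha=0$.

Therefore Theorem 3 applies when $|\mu_1|<\mu_c$. When $|\mu_1|=\mu_c$ we have $\alpha=0$, and Theorem 2 applies.

If $|\mu_1|>\mu_c$, choose $\beta>\beta_c$ with $I(\beta)=\rho(1-|\mu_1|)$ and put $e=\mu_1/|\mu_1|$. Lemma A1(ii), with $z_0=e$, gives $u^*=\beta(1-e\cdot x)$ and
$$\alpha=1-\rho^{-1}\mathbb Eg(\beta(1-T))>0.$$
For $\theta$ near $\theta^*$, let $u_{\min}$ be the minimum of $\theta\cdot\tilde Z$ on the ball. The density of $\theta\cdot\tilde Z$ at small $t$ is uniformly comparable to $(t-u_{\min})_+^{(d-1)/2}$. Assumption 2 follows with $q=(d+1)/2$, so Theorem 4 applies.

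For the bounds on $\mu_c$, let $w=g(\beta_c(1-T))$. Integration by parts gives
$$(d+1)\rho\mu_c=\mathbb E\big[(1+T)\,w(1+w)\log(1+1/w)\big].$$
We have
$$1\le(1+w)\log(1+1/w)\le1+\log(1+1/w),\qquad\mathbb E[(1+T)w]=\rho(1+\mu_c).$$
The lower inequality gives $\mu_c\ge1/d$. For the upper one, apply Jensen's inequality to the concave function $w\log(1+1/w)$ under the probability weight $1+T$. This yields $(d+1)\mu_c\le(1+\mu_c)L$. $\square$

*Proof of Theorem 6.* Rotation invariance and uniqueness give $u^*=a+\beta|x|^2$ with $a,\beta\ge0$. Expanding $g$ as a geometric series,
$$\mathbb E_0g(\beta|X|^2)=\sum_{j\ge1}(1+2j\beta)^{-d/2},\qquad\mathbb E_0[|X|^2g(\beta|X|^2)]=d\sum_{j\ge1}(1+2j\beta)^{-d/2-1}.$$

If $\alpha>0$, Lemma A1(i) forces $a=0$ and makes the second expression equal to $\rho ds^2$. The first expression is then less than $\rho$, so $\beta>\beta_c$ and $s<s_c$. Thus $s\ge s_c$ implies $\alpha=0$, and Theorem 2 gives consistency.

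If $s<s_c$, choose $\beta>\beta_c$ so that the second expression equals $\rho ds^2$. Lemma A1(ii), with $z_0=\phi(0)$, gives $u^*=\beta|x|^2$ and $\alpha>0$. For $\theta$ near $\theta^*$, the function $\theta\cdot(1,\phi(x))$ is a quadratic with uniformly positive definite Hessian and minimum $u_{\min}$ attained near $0$. Its density at small $t$ is uniformly comparable to $(t-u_{\min})_+^{d/2-1}$. Assumption 2 holds with $q=d/2>1$, and Theorem 4 applies. $\square$

*Proof of Theorem 7.* Here $G$ is finite only when the slope is zero. Thus $u^*$ is a positive constant, $r\equiv1$ and $\alpha=0$. Theorem 2 gives the claim for bounded $f_0$.

Write $u_i=a-b\cdot X_i$, where $a\to u^*$ and $b\to0$. We have $b\neq0$, since equal weights cannot match the mean. Put $e=b/|b|$, $s=a/|b|$ and $t_n=\sqrt{2\log n}$. No control has $e\cdot X_i\ge s$, so Lemma A2(i) gives $s\ge(1-o(1))t_n$. Also, $\max|X_i|\le(1+o(1))t_n$ whp.

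Let $\eta=n^{-1/8}$ and $\mathcal L_v=\{i:u_i\le\eta\}$. Every $i\in\mathcal L_v$ has $e\cdot X_i\ge s(1-\eta/a)$, and hence
$$X_i=t_n(e+o(1)).\tag{7}$$
If $\mathcal L_v$ is nonempty, then $s\le2t_n$, and the slab $\{0<a-b\cdot x\le\eta\}$ has probability at most $\eta\,n^{-1+o(1)}$. Lemma A2(ii) gives $|\mathcal L_v|\le K$.

We claim that
$$\sum_{i\notin\mathcal L_v}g(u_i)X_i=o(n).$$
By Lemma A2(i), at most $n^{3/4+o(1)}$ controls have $e\cdot X_i\ge s/2$. Those outside $\mathcal L_v$ have $g(u_i)\le n^{1/8}$, so they contribute at most $n^{7/8+o(1)}$. The remaining controls have $u_i\ge a/2$, and hence $|g(u_i)-g(a)|\le C|b||X_i|$. Their covariates sum to $o(n)$, and $|b|\sum|X_i|^2=o(n)$. This proves the claim.

Under $Q_v$, all $N_i$ with $i\notin\mathcal L_v$ are at most $n^{1/4}$, except with probability $ne^{-n^{1/8}}$. By Hoeffding's inequality for the truncated variables, $\sum_{i\notin\mathcal L_v}N_iX_i$ is within $O(n^{7/8})$ of its mean, except with probability $e^{-n^c}$. Lemma A6 transfers both statements to the matched sample.

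The matched mean is $\mu_1+o_P(1)$, so
$$\sum_{i\in\mathcal L_{\hat v}}W_iX_i=\mu_1+o_P(1).$$
Together with (7), this gives
$$\sum_{i\in\mathcal L_{\hat v}}W_i=\frac{|\mu_1|+o_P(1)}{t_n}.$$
All other weights are $O(n^{-3/4})$, so $\|W\|_2^2\asymp1/\log n$ whp. For affine $f_0$, Chebyshev's inequality gives the upper bound on the error, and (5) gives the lower bound. $\square$
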